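# When Do Expert Demonstrations Help Posterior Sampling under Unobserved Heterogeneity?

Claude

*Autonomous unpublished manuscript*

## Abstract

ExPerior (Balazadeh et al., 2024) fits a maximum-entropy prior to the choices of experts who see a hidden context, and then runs posterior sampling. We ask how much regret this saves compared with ignoring the experts. For $K$-armed Gaussian bandits, we determine the Bayesian regret of both methods up to $o(\log T)$, and the difference can have either sign. On every population with a positive Hölder density, perfect demonstrations, correctly modelled, *increase* the regret by an explicit multiple of $\log T\log\log T$, unless their frequencies are uniform. On populations that are symmetric except for which arm is best, the same demonstrations save a multiple of $J\log T$, where $J$ is the Jeffreys divergence between the expert policy and the uniform policy. There, using the square root of the expert policy raises the saving to order $\log T\log\log T$, and no other fixed weighting does as well. The demonstrations cannot distinguish these two kinds of population.

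## 1 Introduction

Suppose experts choose treatments using patient information that is never recorded. Their past choices tell a learner how often each treatment is best, but not which one is best for a new patient. Balazadeh et al. [1] turn such data into a prior for posterior sampling. Their nonparametric method, ExPerior-MaxEnt, takes the prior closest to an uninformative reference that explains the demonstrations. In their experiments it beats Thompson sampling with an uninformative prior (Naïve-TS), and they observe regret roughly linear in the entropy of the optimal action. Their regret theorem concerns a different algorithm, based on elimination.

We ask for the difference between the two regrets on a fixed population of tasks. Upper bounds cannot determine its sign. Sharp leading constants cannot either, because the two methods turn out to share their $\log^2T$ term.

**Contributions.** We expand the Bayesian regret up to $o(\log T)$ for a class of priors that contains the reference prior and the maximum-entropy expert priors (Theorem 2). The effect of the demonstrations is governed by the density of *near-ties* between each ordered pair of arms. If the population density is continuous, perfect demonstrations cause an unbounded loss (Corollary 3). If it jumps where the maximum-entropy prior jumps, and by the same factors, they give an unbounded gain. In that case we also find the best weighting of the arms (Corollary 4). The main step is an estimate of the expected number of pulls that holds uniformly over shrinking gaps and includes the exact contribution of rare events (Proposition 5).

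## 2 Related Work

Hao et al. [2] analyze posterior sampling when the demonstrations come from the learner's own task. Russo and Van Roy [3] bound regret through the entropy of the optimal action, and Shufaro et al. [4] use entropy bounds to value prior information. Liu and Li [7] and Simchowitz et al. [8] give worst-case bounds on the cost of a wrong prior. Lattimore [9] gives the worst-case cost of favouring an arm. We compute a signed difference for a given population.

Closest to our expansion is Lai [5], who found the leading $\log^2T$ term of the optimal Bayesian regret for regular priors. Atsidakou et al. [6] prove finite-time bounds of that order for upper confidence bound algorithms. They observe that the benefit of a prior vanishes from their leading term, and they leave Thompson sampling open. We know of no published expansion of its Bayesian regret beyond leading order.

Our proofs use several earlier ideas. The first-order estimate adapts the threshold argument of Agrawal and Goyal [10] and the change of measure of Garivier et al. [11]. Studying the time needed to reach a given number of pulls follows Fan and Glynn [12] and Han [13], who describe typical behaviour at a fixed instance. Fan and Glynn [14] showed that underestimating the best arm produces heavy regret tails. Brownian scaling for small gaps appears in Wager and Xu [15].

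## 3 Problem Setup

**Decision Model.** There are $K\ge2$ arms. The hidden context is the vector of means $\theta$, drawn once from a population $\mu^\star$. Arm $a$ gives independent $\mathcal N(\theta_a,1)$ rewards. Let $a_\theta$ be the best arm, let $\mathcal C_a$ be the set of $\theta$ whose unique best arm is $a$, and let $p_a=\mu^\star(\mathcal C_a)$. The Bayesian regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T(\theta_{a_\theta}-\theta_{A_t}).$$

**Assumption 1 (Piecewise Regular Population).** The population has a density $f$ on $[0,1]^K$. There are Hölder continuous functions $f_1,\dots,f_K$ on $[0,1]^K$ with $f=f_a$ on $\mathcal C_a$.

This includes products of Beta laws whose parameters are at least one. Write $\Delta_{(j)}$ for the gap between the best and the $j$-th best mean. On the event that $a$ is best and $b$ is second, $\Delta_{(2)}$ has density
$$\rho_{ab}(\delta)=\int_0^{1-\delta}\int_{[0,x]^{K-2}}f_a(\theta_a=x+\delta,\ \theta_b=x,\ \theta_{\rm rest})\,d\theta_{\rm rest}\,dx .$$

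**Definition 1 (Near-Tie Densities).** Set $w_{ab}=\rho_{ab}(0)$, $w=\sum_{a\ne b}w_{ab}$ and $\rho=\sum_{a\ne b}\rho_{ab}$.

Assumption 1 gives $\rho_{ab}(\delta)=w_{ab}+O(\delta^c)$ for some $c>0$.

**Expert Demonstrations.** Each expert sees a fresh context and chooses one arm. As in [1], an expert of competence $\beta$ chooses $a$ with probability $m_a(\theta)\propto e^{\beta\theta_a}$. For $\beta=\infty$ the expert is perfect and $m_a=\mathbf 1_{\mathcal C_a}$. We condition on the empirical frequencies $\hat p$ of the choices. Unlimited perfect demonstrations give $\hat p=p$.

## 4 The Maximum-Entropy Prior

We take the reference prior $\mu_0=\mathcal N(0,I_K)$. Given its hyperparameter $\lambda>0$, ExPerior-MaxEnt uses
$$\mu_{\rm ME}=\arg\min_\mu\ \mathrm{KL}(\mu\|\mu_0)-\lambda\sum_a\hat p_a\log\mathbb E_\mu[m_a].\tag{1}$$
When $\beta=\infty$ and $\hat p$ is positive, we also allow $\lambda=\infty$, which means imposing $\mu(\mathcal C_a)=\hat p_a$. In each round the learner draws $\tilde\theta$ from its exact posterior and pulls $a_{\tilde\theta}$. We write $\mathrm{Reg}_T(\mu)$ for its regret when it starts from the prior $\mu$. Thus Naïve-TS has regret $\mathrm{Reg}_T(\mu_0)$.

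**Definition 2 (Tilted Prior).** For a positive probability vector $q$ and a bounded Lipschitz function $\psi$, let $d\mu_{q,\psi}\propto q_{a_\theta}e^{\psi(\theta)}d\mu_0$.

**Proposition 1 (Form of the Expert Prior).** *The prior $\mu_{\rm ME}$ is a tilted prior. If $\beta<\infty$, then $q$ is uniform. If $\beta=\infty$, then $\psi=0$, and $q_a=q_b$ exactly when $\hat p_a=\hat p_b$. If also $\lambda=\infty$, then $q=\hat p$.*

This specializes the duality result of [1]. See Appendix A.3 for a proof.

## 5 The Value of Demonstrations in Bandits

Write
$$L=\log T,\qquad \Lambda=\log L-\log\log L-1,$$
so that $\Lambda\sim\log\log T$. Let $\gamma$ be Euler's constant.

**Theorem 2 (Regret Expansion).** *Under Assumption 1, every tilted prior satisfies, as $T\to\infty$,*
$$\mathrm{Reg}_T(\mu_{q,\psi})=R_T+\frac L2\sum_{a\ne b}w_{ab}\left[\Big(\frac{q_b}{q_a}-1\Big)\Lambda+2\log\frac{q_b}{q_a}\right]+o(L).\tag{2}$$
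*The term $R_T$ does not depend on the learner's prior:*
$$R_T=\frac w2\Big[L^2-L\log\log L+(1-2\gamma-\log 16\pi)L\Big]+2BL,$$
$$B=\int_0^1\frac{\rho(\delta)-w}{\delta}\,d\delta+\mathbb E\sum_{j\ge3}\frac1{\Delta_{(j)}} .$$

The proof is in Appendix A.8. In particular, $\mathrm{Reg}_T(\mu_0)=R_T+o(L)$, and a maximum-entropy prior with fixed finite $\beta$ changes the regret by only $o(\log T)$. Perfect experts have a larger effect.

**Continuous populations.** Here the near-tie densities are symmetric, so the logarithms in (2) cancel in pairs.

**Corollary 3 (Perfect Demonstrations Hurt).** *Let $f$ be Hölder on $[0,1]^K$ and positive in the interior. Let $\beta=\infty$, and let $\hat p$ be non-uniform. Then, for every $\lambda$,*
$$\mathrm{Reg}_T(\mu_{\rm ME})-\mathrm{Reg}_T(\mu_0)=\frac{L\Lambda}2\sum_{a<b}w_{ab}\frac{(q_a-q_b)^2}{q_aq_b}+o(L)\ \longrightarrow\ +\infty .$$

For example, take independent $\theta_1\sim\mathrm{Beta}(k,1)$ and $\theta_2\sim\mathrm{Unif}[0,1]$ with $k>1$. Then $p_1=k/(k+1)$ and $w_{12}=w_{21}=1$. With $q=p$, the loss is $\frac{(k-1)^2}{2k}L\Lambda+o(L)$. In this family, demonstrations of *lower* entropy cause a *larger* loss.

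**Remark.** At a fixed horizon and finite $\lambda$, the regret is continuous as $\beta\to\infty$ (Appendix A.3). So any prescribed loss is exceeded, at a suitable horizon, by all sufficiently large finite $\beta$.

**Planted populations.** Call a population *planted* if $f(\theta)=Kp_{a_\theta}f_0(\theta)$, where $p$ is positive and $f_0$ is a permutation-invariant Hölder density, positive in the interior. The arms then differ only in how often they are best. With $\upsilon$ the uniform law on arms, define
$$J(p)=\mathrm{KL}(p\|\upsilon)+\mathrm{KL}(\upsilon\|p),\qquad H_{1/2}(p)=2\log\sum_a\sqrt{p_a}.$$

**Corollary 4 (The Gain and the Best Weights).** *For a planted population, ExPerior-MaxEnt with $\hat p=p$ and $\beta=\lambda=\infty$ satisfies*
$$\mathrm{Reg}_T(\mu_0)-\mathrm{Reg}_T(\mu_{\rm ME})=\frac{Kw}{K-1}J(p)\,L+o(L).$$
*The unique weights minimizing the coefficient of $L\Lambda$ in (2) are $q\propto\sqrt p$. They give*
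$$\mathrm{Reg}_T(\mu_0)-\mathrm{Reg}_T(\mu_{q,0})=\frac{wL}{2(K-1)}\Big[\big(K-e^{H_{1/2}(p)}\big)\Lambda+KJ(p)\Big]+o(L).$$

Since $J(p)=-\mathrm{Ent}(p)-\frac1K\sum_a\log p_a$, Shannon entropy does enter the regret linearly here, as the experiments of [1] suggest. It comes with a second term, which is sensitive to rarely chosen arms.

**Remark.** Every positive $p$ arises from a planted population. It also arises from a continuous one, obtained by mixing the uniform density with a Lipschitz bump inside each $\mathcal C_a$. Hence, for non-uniform $p$, no number of perfect demonstrations reveals whether they will help or hurt.

For a general population, $\sum w_{ab}q_b/q_a$ is convex in $\log q$. It is minimized exactly when each row sum of $(w_{ab}q_b/q_a)$ equals the corresponding column sum. This is Osborne's matrix balancing problem [17].

### 5.1 The Cost of a Near-Tie

Fix $\theta\in[0,1]^K$ and label the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_K$. Put
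$$\Delta_j=\theta_1-\theta_j,\quad \Delta=\Delta_2,\quad \tau=T\Delta^2,\quad \ell=\log\tau,\quad r=q_2/q_1 .$$
Call $\theta$ a *near-tie* if $L^{1/5}\le\ell\le L-L^{1/5}$ and $\Delta_j\ge L^{-2}$ for all $j\ge3$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $g=\Phi/(1-\Phi)$. For a standard Brownian motion $W$, define
$$Z(v)=\sqrt v+\frac{W_v}{\sqrt v},\qquad F(s)=\int_1^{s\vee1}g(Z(v))\,dv,\qquad S(x)=\inf\{s:F(s)\ge e^x\}.\tag{3}$$

**Proposition 5 (Pulls in a Near-Tie).** *Let $N_2$ be the number of pulls of arm 2, and let $S^\pm=S(\ell+\log r\pm L^{-1/2})$. Uniformly over near-ties,*
$$\mathbb ES^--o(1)\ \le\ \Delta^2\,\mathbb E_\theta N_2-r(\log\ell-\log\log\ell)\ \le\ \mathbb ES^++o(1).$$

The term $\mathbb ES^\pm$ is the ordinary cost of ruling out arm 2, and the prior enters it through $\log r$. The other term comes from rare runs in which arm 1 is badly underestimated. The wait to try arm 1 again is proportional to $r$ itself. Exchanging the two arms inverts $r$. The first effects then cancel, while $r+1/r>2$ for $r\ne1$. This explains Corollary 3.

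## 6 Conclusion

We determined what the maximum-entropy expert prior saves in Gaussian bandits, up to $o(\log T)$. Demonstrations measure how often each arm wins, while their long-run effect depends on how often it wins narrowly.

The results are asymptotic, $\Lambda$ grows very slowly, and the remainder absorbs any bounded early gain. They therefore do not contradict the gains reported in [1] for Bernoulli rewards at $T=1500$. We have not treated approximate posterior sampling, parametric priors outside Definition 2, or Markov decision processes.

## A Proofs

### A.1 Notation

Fix a tilted prior. Until Appendix A.8, we also fix $\theta\in[0,2]^K$, labelled as in Section 5.1. Constants $c,C>0$ depend only on $K,q,\psi,\mu^\star$, and $T$ is large. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$, uniformly in $\theta$.

All rewards are drawn in advance and form the *table*. In a given round, $n_a$ is one plus the number of earlier pulls of $a$. The total number of pulls of $a$ is $N_a$. Let $\hat\theta_{a,n}$ be the sum of the first $n-1$ rewards of $a$ divided by $n$, and put
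$$\zeta_{a,n}=\sqrt n(\hat\theta_{a,n}-\theta_a).$$
The posterior from $\mu_0$ is $P_t=\bigotimes_a\mathcal N(\hat\theta_{a,n_a},1/n_a)$. The learner's posterior $\Pi_t$ has density proportional to $q_{a_{\tilde\theta}}e^{\psi(\tilde\theta)}$ with respect to $P_t$, so $cP_t\le\Pi_t\le CP_t$. Let $\pi_t(a)=\Pi_t(\mathcal C_a)$.

The walk $(\sqrt n\,\zeta_{a,n})_{n\ge2}$ has standard normal steps. It starts from $\mathcal N(-\theta_a,1)$, whose density is at most $C$ times that of $\mathcal N(0,2)$. Its law is therefore at most $C$ times the law of $(W_n)_{n\ge2}$, and we use this to transfer Gaussian upper bounds. The index $n=1$ is harmless because $|\zeta_{a,1}|\le2$.

A round is *regular* if $|\zeta_{a,n_a}|\le3\sqrt L$ for every $a$. All rounds are regular with probability $1-O(T^{-3})$.

The function $g$ is increasing, $g(-x)=1/g(x)$, and $|(\log g)'(x)|\le C(1+|x|)$. For $x\ge0$ we have $e^{x^2/2}\le g(x)\le C(1+x)e^{x^2/2}$. As $x\to\infty$, $g(x)\phi(x)=x(1+O(x^{-2}))$.

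If $\chi_t\ge0$ is determined by the table and the earlier actions, then
$$\mathbb E\Big[\sum_t\chi_t\mathbf 1\{A_t=b\}\,\Big|\,\text{table}\Big]=\mathbb E\Big[\sum_t\chi_t\frac{\pi_t(b)}{\pi_t(a)}\mathbf 1\{A_t=a\}\,\Big|\,\text{table}\Big].\tag{4}$$
We often combine this with the fact that arm $a$ is pulled at most once for each value of $n_a$.

### A.2 Useful Lemmas

**Lemma 6.** *Let $G\sim\mathcal N(0,1)$.*

*(a) For $y\ge1$ and $0<s\le s'$,*
$$\mathbb P\Big(\sup_{s\le v\le s'}|W_v|/\sqrt v\ge y\Big)\le C\big(1+y^2\log(s'/s)\big)e^{-y^2/2}.$$

*(b) For $s\ge0$ and $1\le h\le\infty$,*
$$\mathbb E\big[g(|G|-s);\,|G|\le h\big]\le C\min(h^2,s^{-2})e^{-s^2/5}.$$

*Proof.* (a) Cover $[s,s']$ by intervals with endpoint ratio $1+y^{-2}$. On each, the Brownian maximal inequality gives the bound $2\exp(-y^2/(2+2y^{-2}))\le Ce^{-y^2/2}$.

(b) The part $|G|\ge s$ is at most $C\int_0^h(1+x)e^{-sx-s^2/2}dx$. The rest is at most $2\int\phi(x)e^{-(x-s)^2/2}dx\le Ce^{-s^2/4}$. ∎

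Write $\ell_j=\log^+(T\Delta_j^2)$.

**Lemma 7.** *(a) Given the table, the expected number of rounds with $n_a=n$ and $\max_b\tilde\theta_b\le x$ is at most $Cg(\sqrt n(x-\hat\theta_{a,n}))$.*

*(b) Let $j\ge2$ and $0<\epsilon\le1/4$. Given the rewards of the other arms, the expected number of pulls of $j$ with $\tilde\theta_j>\theta_1-\epsilon\Delta_j$ is at most $\Delta_j^{-2}\big(2\ell_j(1-2\epsilon)^{-2}+C\epsilon^{-2}\big)$.*

*Proof.* (a) Arm $a$ wins whenever $\tilde\theta_a>x\ge\max_{b\ne a}\tilde\theta_b$. Independence under $P_t$ therefore gives
$$P_t(\max_b\tilde\theta_b\le x)\le g\big(\sqrt n(x-\hat\theta_{a,n})\big)P_t(\mathcal C_a).$$
Pass to $\Pi_t$ at the cost of a constant. The sum of $\pi_t(a)$ over rounds with $n_a=n$ has expectation at most one.

(b) Let $k_0=2\ell_j/((1-2\epsilon)\Delta_j)^2$. At most $k_0$ pulls have $n_j\le k_0$. The expected number of pulls with $\hat\theta_{j,n_j}>\theta_j+\epsilon\Delta_j$ is at most $C\sum_ke^{-k\epsilon^2\Delta_j^2/2}\le C(\epsilon\Delta_j)^{-2}$. In any other round, $\Pi_t(\tilde\theta_j>\theta_1-\epsilon\Delta_j)\le Ce^{-\ell_j}\le C/(T\Delta_j^2)$. ∎

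**Lemma 8.** *Uniformly over $\theta\in[0,1]^K$ and $j\ge2$, we have $|\Delta_j^2\,\mathbb EN_j-2\ell_j|\le CL^{3/4}$.*

*Proof.* We prove the upper bound on $[0,2]^K$. Take $\epsilon=L^{-1/4}$ and $x=\theta_1-\epsilon\Delta_j$. Apply Lemma 7(a) with $a=1$, and then Lemma 6(b). The expected number of regular pulls of $j$ with $\tilde\theta_j\le x$ is at most
$$C\sum_n\min\big(L,(n\epsilon^2\Delta_j^2)^{-1}\big)e^{-n\epsilon^2\Delta_j^2/5}\le C(\epsilon\Delta_j)^{-2}\log L .$$
Adding Lemma 7(b) and the irregular rounds gives the upper bound.

For the lower bound we may assume $\ell_j\ge3\log L$. Obtain $\theta'$ by raising $\theta_j$ to $\theta_1+\Delta_j/L$. Put $x=\mathbb E_\theta N_j/T$ and $x'=\mathbb E_{\theta'}N_j/T$. The upper bound gives $x\le1/L$ and $1-x'\le CL^3e^{-\ell_j}$. The chain rule and data processing for relative entropy [11] give
$$\tfrac12(1+1/L)^2\Delta_j^2\,\mathbb E_\theta N_j\ \ge\ \mathrm{kl}(x,x')\ \ge\ (1-x)\log\frac1{1-x'}-\log2,$$
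where $\mathrm{kl}$ is the Bernoulli relative entropy. Hence $\Delta_j^2\mathbb E_\theta N_j\ge2\ell_j-C\log L$. ∎

### A.3 Form of the Expert Prior

*Proof of Proposition 1.* Let $\lambda<\infty$. Set $\alpha_a=0$ when $\hat p_a=0$, and maximize
$$-\log\mathbb E_{\mu_0}e^{\sum_a\alpha_am_a}+\lambda\sum_{\hat p_a>0}\hat p_a\log\alpha_a$$
over the remaining $\alpha_a>0$. This function is strictly concave. By Jensen's inequality its first term is at most $-\sum_a\alpha_a/K$, so a maximizer exists.

Let $d\nu\propto e^{\sum_a\alpha_am_a}d\mu_0$ at the maximizer. Stationarity says that $\alpha_a\mathbb E_\nu m_a=\lambda\hat p_a$. By convexity of $-\log$, the objective (1) at any $\mu$ exceeds its value at $\nu$ by at least
$$\mathrm{KL}(\mu\|\mu_0)-\mathrm{KL}(\nu\|\mu_0)-\sum_a\alpha_a(\mathbb E_\mu m_a-\mathbb E_\nu m_a)=\mathrm{KL}(\mu\|\nu).$$
Thus $\mu_{\rm ME}=\nu$.

For finite $\beta$, the function $\sum_a\alpha_am_a$ is bounded and Lipschitz. For $\beta=\infty$ we get $q_a\propto e^{\alpha_a}$ and $\hat p_a\propto\alpha_ae^{\alpha_a}$, which proves the claim about ties. For $\lambda=\infty$, the chain rule shows that the minimizer keeps the conditional law of $\mu_0$ on each $\mathcal C_a$, so $q=\hat p$. ∎

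As $\beta\to\infty$, these concave functions converge pointwise to one with a unique maximizer, so their maximizers converge. The prior densities relative to $\mu_0$ then converge boundedly almost everywhere. Hence the action probabilities converge, and so does the regret at a fixed horizon.

### A.4 Reduction to Two Arms

In Appendices A.4, A.5 and A.7, $\theta$ is a near-tie. Both $\Delta$ and $1/\tau$ are then negligible. Put
$$z=\frac{\hat\theta_{2,n_2}-\hat\theta_{1,n_1}}{\sqrt{1/n_1+1/n_2}} .$$

**Lemma 9.** *(a) In a regular round with $n_1,n_2\ge L^{12}$,*
$$\pi_t(2)/\pi_t(1)=r\,g(z)\,(1+O(1/L)).$$

*(b) Let $\{a,b\}=\{1,2\}$. Given the rewards of all arms except $a$, the expected number of regular pulls of $b$ with $n_a<L^{12}$ and $n_b\ge L^{16}$ is $O(L^{13})$.*

*Proof.* (a) Work under $P_t$. Let $D=\tilde\theta_2-\tilde\theta_1$ and
$$H(x_1,x_2)=\mathbb E\Big[e^{\psi(x_1,x_2,\tilde\theta_3,\dots,\tilde\theta_K)};\ \max_{j\ge3}\tilde\theta_j<x_1\vee x_2\Big].$$
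Then
$$\frac{\pi_t(2)}{\pi_t(1)}=r\,g(z)\,\frac{\mathbb E[H(\tilde\theta_1,\tilde\theta_2)\mid D>0]}{\mathbb E[H(\tilde\theta_1,\tilde\theta_2)\mid D<0]} .$$
We show that both conditional expectations equal $H(\theta_1,\theta_1)(1+O(1/L))$.

Let $Q(x)=\prod_{j\ge3}\Phi(\sqrt{n_j}(x-\hat\theta_{j,n_j}))$, and let $x$ range over $|x-\theta_1|\le L^{-5}$.

- If $n_j\le L^6$, the argument of the $j$-th factor varies by at most $2L^{-2}$ and is at least $-3\sqrt L$. The logarithm of the factor therefore varies by $O(L^{-3/2})$.
- If $n_j>L^6$, the argument is at least $L/2-3\sqrt L$, so the factor is $1-O(1/L)$.

Thus $Q(x)=Q(\theta_1)(1+O(1/L))$. Since $\psi$ is bounded and Lipschitz, $H=H(\theta_1,\theta_1)(1+O(1/L))$ on the square $|x_i-\theta_1|\le L^{-5}$. Also $H\le C$ everywhere, and $H(\theta_1,\theta_1)\ge cQ(\theta_1)\ge e^{-CL}$.

It remains to show that $(\tilde\theta_1,\tilde\theta_2)$ leaves this square with probability at most $Ce^{-cL^2}$, given either sign of $D$. The variable $D$ has mean $\bar D=O(L^{-11/2})$ and standard deviation $\sigma=O(L^{-6})$. Given either sign, $|D|>|\bar D|+x\sigma$ has probability at most $e^{-x^2/2}$. The precision-weighted average of $\tilde\theta_1,\tilde\theta_2$ is independent of $D$. It has mean $\theta_1+O(L^{-11/2})$ and standard deviation $O(L^{-6})$. Both coordinates lie within $|D|$ of this average, which proves the bound.

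(b) Take $x=\theta_a+L^{-7}$. By Lemmas 7(a) and 6(b), the pulls with $\tilde\theta_b\le x$ have expected number at most
$$C\sum_{n<L^{12}}\mathbb E\big[g(|\zeta_{a,n}|+1/L);\,|\zeta_{a,n}|\le3\sqrt L\big]\le CL^{13}.$$
In each round under consideration, $\Pi_t(\tilde\theta_b>x)\le Ce^{-cL^2}$. ∎

### A.5 Underestimation of the Best Arm

Call a round *early* if $n_1\Delta^2<L^{10}$, and *late* otherwise. Let
$$V=\Delta^2\,(1+\text{number of early pulls of arm 2}).$$

**Lemma 10.** *Uniformly for $\ell/2\le M\le3\ell$,*
$$\mathbb E(V-M)^+=r(\log\ell-\log\log\ell)+o(1).$$

*Proof.* Write $n,k$ for values of $n_1,n_2$. Set $u=n\Delta^2$, $v=k\Delta^2$ and $\epsilon=(\log L)^{-2}$. In the following definitions, use the upper signs for the upper bound and the lower signs for the lower bound:
$$d=1\mp\epsilon,\qquad y_n=\sqrt n\,(\theta_2\pm\epsilon\Delta-\hat\theta_{1,n})=-\zeta_{1,n}-d\sqrt u,$$
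$$\underline y^2=2\log\ell\mp10\log\log\ell,\qquad \bar y^2=2\ell\pm2\ell^{3/4}.$$
For $n\ge L^{12}$ and $|y+d\sqrt u|\le3\sqrt L$, the density of $y_n$ at $y$ is
$$(1+O(1/L))\,\phi(y)\,e^{-yd\sqrt u-d^2u/2}.\tag{5}$$
For $y\in[\underline y,\bar y]$, comparison with an integral in $u$ gives
$$g(y)\phi(y)\,\Delta^2\sum_ne^{-yd\sqrt u-d^2u/2}=\frac2y\big(1+O(\epsilon+1/y)\big).\tag{6}$$
This holds whether we sum over all $n$ or only over $y^{-3}\le u\le1$. The integral of (6) over $[\underline y,\bar y]$ is $\log\ell-\log\log\ell+o(1)$. That remains true with an extra factor $1+O(y^{-1/2})$ in the integrand.

**Upper bound.** Pulls with $v<M/2$, together with the initial one in the definition of $V$, contribute at most $M/2+\Delta^2$. Among the other early pulls of arm 2, three classes contribute negligibly to $\mathbb EV$:

- All pulls on the event that some $|\zeta_{a,n}|$ exceeds $3\sqrt L$, or some $y_n$ exceeds $\bar y$, with $n\le T$. By Lemma 6(a) this event has probability at most $CL^2e^{-\ell-\ell^{3/4}}$, while $V\le2e^\ell$.
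- Regular pulls with $n<L^{12}$, by Lemma 9(b).
- Pulls with $\hat\theta_{2,k}>\theta_2+\epsilon\Delta$. They contribute at most $C\epsilon^{-2}e^{-\epsilon^2M/4}$.

At every remaining pull, $z\le\sqrt{v/(u+v)}\,y_n$. By Lemma 9(a), the odds $\pi_t(2)/\pi_t(1)$ are at most $(1+O(1/L))rg_n$, where
$$g_n=g\Big(\max\Big\{y_n,\ y_n\sqrt{M/(2u+M)}\Big\}\Big).$$
Let $V_1$ and $V_2$ be the contributions of the remaining pulls with $y_n\le\underline y$ and with $y_n>\underline y$. Equations (4)–(6) give
$$\mathbb EV_2\le r(\log\ell-\log\log\ell)+o(1).$$

Let $\xi_n$ count the pulls in $V_1$ made at $n_1=n$. A pull of arm 1 ends this count. So, given the table, $\xi_n$ is dominated by a geometric variable of mean $2rg_n$, and it vanishes if $y_n>\underline y$. Hence $\mathbb E\xi_n^2\le Cg(\underline y)\,\mathbb Eg_n$.

Split $\mathbb Eg_n$ into the ranges $y_n\ge0$, $-\sqrt u/2\le y_n<0$ and $y_n<-\sqrt u/2$. These contribute at most $Ce^{-cu}/u$ (by Lemma 6(b)), $Ce^{-cu}$ and $e^{-c\min(u,M)}$, respectively. Minkowski's inequality now gives
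$$\|V_1\|_2\le C\sqrt{g(\underline y)}\ \Delta^2\sum_{u<L^{10}}\big(u^{-1/2}e^{-cu}+e^{-c\ell}\big)\le C\sqrt{g(\underline y)} .$$
Since $g(\underline y)=o(\ell)$, we obtain $\mathbb E(V_1-M/2)^+\le\mathbb EV_1^2/(2M)=o(1)$. The upper bound follows from
$$\mathbb E(V-M)^+\le\mathbb E(V_1-M/2)^++\mathbb EV_2+o(1).$$

**Lower bound.** Call $n$ *deep* if $\underline y\le y_n\le\bar y$ and $y_n^{-3}\le u\le1$. Let $V_3$ be $\Delta^2$ times the number of pulls of arm 2 made while $n_1$ is deep. These pulls are early, so
$$(V-M)^+\ge V_3-M\mathbf 1\{\text{some }n\text{ is deep}\}.$$
By Lemma 6(a), the last event has probability $O(1/(\ell\log^3\ell))$. It therefore suffices to bound $\mathbb EV_3$ from below. By (4)–(6), the required bound follows from this claim.

*Claim.* Fix $n,y$ with $\underline y\le y\le\bar y$ and $y^{-3}\le u\le1$, and condition on $y_n=y$. With probability $1-O(y^{-1/2})$, arm 1 is pulled in some round $t\le T$ with $n_1=n$, and in that round $\pi_t(2)/\pi_t(1)\ge rg(y)(1-O(1/y))$.

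The conditioning affects only the rewards of arm 1. Negligible probabilities are $O(y^{-1/2})$, because $y\le\sqrt{2L}$.

*Step 1: the path of arm 1.* The process $(\sqrt m\,y_m)_{m\le n}$ is a Gaussian bridge from a bounded value to $\sqrt n\,y$. Thus, for a Brownian motion $W'$,
$$y_m=y\sqrt{m/n}+m^{-1/2}\Big(W'_{m-1}-\tfrac{m-1}{n-1}W'_{n-1}\Big)+O(1).$$
Apply the Brownian maximal inequality and Lemma 6(a). After discarding an event of probability $O(y^{-1/2})$, we may assume
$$y_m\ge y/2\quad(n/2\le m\le n),\qquad |\zeta_{1,m}|\le y+3\log L\quad(m\le n).$$
We may also assume $|\zeta_{j,k}|\le3\sqrt L$ for $j\ge2$ and $k\le T$. Then every round with $n_1\le n$ is regular.

*Step 2: the pull occurs.* Otherwise all $T$ rounds have $n_1\le n$. Each such round is of one of three kinds.

- It pulls arm 1. There are at most $n\le T/\tau$ of these.
- It has $\max_b\tilde\theta_b\le\theta_1$. By Lemma 7(a), their expected number is at most $Cn\,g(\bar y+3\log L)\le Te^{-\ell^{3/4}/2}$.
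- It pulls some $j\ge2$ with $\tilde\theta_j>\theta_1$. By Lemma 7(b), their expected number is at most $CLT/\tau$.

By Markov's inequality, the pull fails to occur with negligible probability.

*Step 3: at this pull, $n_2\ge ny^{13}$.* Otherwise arm 1 is pulled at least $n/2$ times in rounds with $n/2\le n_1\le n$ and $n_2<ny^{13}$. We show that the expected number of such pulls is $O(n/\sqrt y)$, after discarding one more event. Markov's inequality then completes the step.

The Hájek–Rényi inequality [18] states that $\mathbb P(\exists k\le n:|W_k|\ge b_k)\le\sum_{k\le n}b_k^{-2}$ for positive nondecreasing $b_k$. Take $b_k=(ynk)^{1/4}$. At a cost of $O(y^{-1/2})$ in probability, we may assume $|\zeta_{2,k}|\le(yn/k)^{1/4}$ for all $k\le n$.

Rounds with $k<L^{12}$ contribute $O(L^{13})$ pulls, by Lemma 9(b). In the other rounds,
$$-z\le|\zeta_{2,k}|-s_k,\qquad s_k=\tfrac y2\sqrt{k/(n+k)} .$$
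By (4) and Lemma 9(a), the rounds with $n_2=k$ contribute at most $Cg(|\zeta_{2,k}|-s_k)$ expected pulls, given the table. Lemma 6(b) bounds the total by
$$CL^{13}+C\sum_{k\le n}\sqrt{yn/k}\;e^{-cy^2k/n}+Cny^{13}e^{-cy^2}\le Cn/\sqrt y .$$

*Step 4: the odds.* We have $ny^{13}\Delta^2\ge y^{10}$ and $\epsilon^2\ge cy^{-8}$. By the exponential maximal inequality, $\hat\theta_{2,k}\ge\theta_2-\epsilon\Delta$ for all $k\ge ny^{13}$, except with probability $Ce^{-cy^2}$. At the pull in question we then have
$$z\ge y\sqrt{k/(n+k)}\ge y-y^{-12}.$$
Lemma 9(a) and the bound on $(\log g)'$ prove the claim. ∎

### A.6 The Brownian Clock

**Lemma 11.** *For $x\ge0$ we have $\mathbb ES(x)^2\le C(1+x)^2$. As $x\to\infty$,*
$$\int_0^x\mathbb ES(x')\,dx'=x^2-x\log x+(2-2\gamma-\log16\pi)x+o(x).$$

*Proof.* Let $X_s=\log^+F(s)$ and $I_s=F(s)e^{-Z(s)^2/2}/\sqrt{2\pi s}$. Substituting $v=s-t$ gives
$$I_s=\int_0^{s-1}e^{-t/2+W_v-W_s}\cdot e^{W_v^2/(2v)-W_s^2/(2s)}\cdot\frac{g(Z(v))e^{-Z(v)^2/2}}{\sqrt{2\pi s}}\,dt .$$
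As $s\to\infty$, the last two factors tend to one in probability, uniformly for bounded $t$. Put
$$\Gamma_s=\sup_{1\le v\le s}\big\{|W_s-W_v|+W_v^2/v-(s-v)/4\big\}.$$
A union bound over unit intervals gives $\mathbb P(\Gamma_s>y)\le Ce^{-cy}$, uniformly in $s$. The integrand of $I_s$ is at most $Ce^{\Gamma_s-t/4}$. By time reversal, $I_s$ therefore converges in law to $I=\int_0^\infty e^{W_t-t/2}dt$. Dufresne's identity [16] states that $2/I$ is a standard exponential variable. Hence $\mathbb E\log I=\log2+\gamma$.

Suppose $s\ge10$ and $\Gamma_s\le s/8$. Then $Z\ge\sqrt s/2$ on $[s-1,s]$, so $F(s)>1$ and $ce^{-2\Gamma_s}\le I_s\le Ce^{\Gamma_s}$. On this event,
$$X_s=\frac s2+W_s+\frac{W_s^2}{2s}+\frac12\log(2\pi s)+\log I_s .$$
The complementary event has probability at most $Ce^{-cs}$, and $X_s\le C(s+\Gamma_s)$ always. Uniform integrability yields
$$\mathbb EX_s=\frac s2+\frac12\log(2\pi s)+\frac12+\log2+\gamma+o(1).\tag{7}$$
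The same representation shows that $\|X_s-s/2\|_6\le C\sqrt{1+s}$ and that $(X_s-s/2)/\sqrt s$ converges in law to $G\sim\mathcal N(0,1)$. In particular, $\mathbb P(S(x)>s)\le Cs^{-3}$ for $s\ge4x+1$, which gives the moment bound.

By Fubini's theorem, the integral in the lemma equals
$$\int_0^\infty\mathbb E(x-X_s)^+ds=\int_0^{2x}(x-\mathbb EX_s)\,ds+\int_0^{2x}\mathbb E(X_s-x)^+ds+\int_{2x}^\infty\mathbb E(x-X_s)^+ds .$$
By (7), the first term is $x^2-x\log(16\pi x)-2\gamma x+o(x)$.

The other two integrands are at most $C\min\{\sqrt{1+s},\,(1+s)^3|s-2x|^{-5}\}$, so the range $s>4x$ contributes $o(1)$. On the rest, substitute $s=2x+t\sqrt x$. Dominated convergence shows that these two terms sum to
$$x\int_{\mathbb R}\mathbb E\big(\sqrt2G-|t|/2\big)^+dt+o(x)=2x+o(x).\qquad∎$$

### A.7 Pulls in a Near-Tie

*Proof of Proposition 5.* Realize the Brownian motion in (3) so that $W_{i\Delta^2}$ is $\Delta$ times the sum of $\theta_2-\text{reward}$ over the first $i$ rewards of arm 2. Include $W$ in the table. Write $v=n_2\Delta^2$ in the current round, and put $v_T=\Delta^2(1+N_2)$.

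*Step 1: the odds in late rounds.* Call the table *good* if the following hold:

- $|\zeta_{a,n}|\le3\sqrt L$ and $|\zeta_{2,n}|\le\log L$ for all $a$ and $n\le T$;
- $|W_s|\le\sqrt s\log L$ on $[1,4L]$;
- $|W_s-W_{s'}|\le L|s-s'|^{1/3}$ for $s,s'\in[0,4L]$ with $|s-s'|\le1$.

The table fails to be good with negligible probability, by Lemma 6(a) and the Gaussian tail of the Brownian Hölder norm.

On a good table, $|Z(s)-\sqrt s|\le\log L$ on $[1,4L]$. Hence $F(\ell)\le\tau^{2/3}$ and $F(3\ell)\ge\tau^{4/3}$, so $\ell\le S^-\le S^+\le3\ell$. Moreover, for $s,s'\in[1,4L]$ with $|s-s'|\le1$,
$$|\log g(Z(s))-\log g(Z(s'))|\le L^2|s-s'|^{1/3}.\tag{8}$$
Integrating over an interval of length $L^{-6}$ shows that $g(Z(s))\le CL^6\tau$ on $[1,S^+]$.

On a good table, let $\mathcal T$ be the set of late rounds with $1\le v\le S^+$. Otherwise let $\mathcal T$ be empty. In a round of $\mathcal T$ we have $n_2/n_1\le3L^{-9}$, so $-z=Z(v)+O(L^{-4})$. Lemma 9(a) gives
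$$\omega_t:=\pi_t(1)/\pi_t(2)=r^{-1}g(Z(v))(1+O(1/L))\le CL^6\tau .$$

*Step 2: counting rounds.* Given the table, the partial sums of
$$\sum_{t\in\mathcal T}\big(\mathbf 1\{A_t=1\}-\omega_t\mathbf 1\{A_t=2\}\big)$$
form a martingale. Its variance is $\mathbb E\sum_{t\in\mathcal T}\pi_t(1)(1+\omega_t)\le CL^6\Delta^2T^2$. By Chebyshev's inequality, its absolute value is at most $T/L$ outside a negligible event.

At the late pulls of arm 2, $v$ runs through the grid of mesh $\Delta^2$ in $[V,v_T)$. By (8), the sum of $\omega_t$ over those in $\mathcal T$ is approximated by an integral. Outside a negligible event, we obtain
$$\#\{t\in\mathcal T:A_t=1\}=\frac T{r\tau}\big(F(v_T\wedge S^+)-F(V)\big)^++O(T/L).\tag{9}$$

Outside a negligible event, each of the following counts is $O(T/L)$:

- Early pulls of arm 1. There are at most $L^{10}T/\tau$.
- Pulls of arms $j\ge3$. Their expected number is $O(L^5)$ by Lemma 8.
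- Late pulls of arm 1 with $v<1$. Apply Lemma 7(a) with $a=2$ and $x=\theta_1+\Delta$. On a good table, those with $\tilde\theta_1\le x$ have expected number at most $C\Delta^{-2}g(\log L+2)$, a negligible fraction of $T$. In every late regular round, $\Pi_t(\tilde\theta_1>x)\le T^{-3}$.

Let $\mathcal E$ be the event that the table is good and that (9) and these three bounds hold. Its complement has negligible probability.

Suppose $\mathcal E$ holds and $v_T<S^-$. Then $N_2\le3\ell T/\tau$, so the left side of (9) is $T-O(T/L)$. The right side is at most $Te^{-L^{-1/2}}+O(T/L)$, a contradiction.

Suppose instead that $\mathcal E$ holds, $V\le\ell$ and $v_T>S^+$. Then the right side of (9) is at least $Te^{L^{-1/2}}-O(T/L)>T$, again a contradiction. Therefore, on $\mathcal E$,
$$v_T\ge S^-,\qquad\text{and}\qquad V\le\ell\ \Rightarrow\ v_T\le S^+.\tag{10}$$

*Step 3: expectations.* We have $v_T\ge V$ always, and $S^-\le3\ell$ on $\mathcal E$. So (10) gives
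$$v_T\ge S^-\mathbf 1_{\mathcal E}+(V-3\ell)^+ .$$
Lemma 10 and the moment bound of Lemma 11 prove the lower bound.

For the upper bound, (10) gives
$$v_T\le S^++(V-\ell)^++21\ell\,\mathbf 1\{V>\ell\text{ or }\mathcal E^c\}+(v_T-V-20\ell)^+ .$$
The third term has expectation $o(1)$, because Lemma 10 implies
$$\tfrac\ell2\,\mathbb P(V>\ell)\le\mathbb E(V-\ell/2)^+-\mathbb E(V-\ell)^+=o(1).$$

The fourth term is at most $\Delta^2$ times one plus the number of late pulls of arm 2 with $v\ge20\ell$. Irregular rounds contribute $o(1)$ to its expectation. Pulls with $\hat\theta_{2,n_2}>\theta_2+\Delta/4$ contribute $O(e^{-c\ell})$. In all other such rounds $z\le-3\sqrt\ell$, so they contribute at most $C\tau e^{-4\ell}$.

Applying Lemma 10 to the second term completes the proof. ∎

### A.8 Regret Expansion

*Proof of Theorem 2.* Now draw $\theta\sim\mu^\star$ and label the arms by rank. Write
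$$\mathrm{Reg}_T=\mathbb E\sum_{j\ge2}\frac{2\ell_j}{\Delta_j}+\mathbb E\sum_{j\ge2}\frac{e_j}{\Delta_j},\qquad e_j=\Delta_j^2\,\mathbb E_\theta N_j-2\ell_j .$$
Since $f$ is bounded, $\Delta_2$ has bounded density. On the event $\Delta_3<x$, that density is $O(x)$. In particular $\mathbb P(\Delta_3<x)=O(x^2)$, so $\mathbb E[1/\Delta_j]<\infty$ for $j\ge3$.

We have $\int_{T^{-1/2}}^12\log(T\delta^2)\,d\delta/\delta=L^2/2$. By dominated convergence, the first sum is therefore
$$\tfrac w2L^2+2BL+o(L).\tag{11}$$

In the second sum, Lemma 8 gives $|e_j|\le CL^{3/4}$. Everything except the second-best arm in a near-tie contributes $o(L)$:

- The arms $j\ge3$ contribute $O(L^{3/4})$.
- For $\Delta_2\le T^{-1/2}$ we have $0\le e_2/\Delta_2\le T\Delta_2$, which contributes $O(1)$.
- The ranges $0\le\ell<L^{1/5}$ and $\ell>L-L^{1/5}$ contribute $O(L^{3/4+1/5})$, since $d\delta/\delta=d\ell/2$.
- The remaining contexts with $\Delta_3<L^{-2}$ contribute $O(L^{3/4}\cdot L\cdot L^{-2})$.

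Consider the near-ties whose best and second-best arms have original labels $a$ and $b$, and let $r=q_b/q_a$. Their gap has density $w_{ab}+O(L^{-2})$. The bounds in Proposition 5 are $O(L)$, so replacing this density by $w_{ab}$ costs $O(1)$. Up to $o(L)$, their contribution lies between the two values of
$$\frac{w_{ab}}2\int_{L^{1/5}}^{L-L^{1/5}}\Big[\mathbb ES(\ell+\log r\pm L^{-1/2})-2\ell+r(\log\ell-\log\log\ell)\Big]d\ell .$$
The integral of $\log\ell-\log\log\ell$ is $L\Lambda+o(L)$. By Lemma 11, both values equal
$$\frac{w_{ab}L}2\Big[2\log r-\log L+2-2\gamma-\log16\pi+r\Lambda\Big]+o(L).$$
Substitute $\log L=\Lambda+\log\log L+1$, sum over $a\ne b$, and add (11). This gives (2). ∎

*Proof of Corollary 3.* Continuity and positivity give $w_{ab}=w_{ba}>0$. By Proposition 1, $q$ is non-uniform. Pair the terms $(a,b)$ and $(b,a)$ in (2), and use $\frac{q_b}{q_a}+\frac{q_a}{q_b}-2=\frac{(q_a-q_b)^2}{q_aq_b}$. ∎

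*Proof of Corollary 4.* Symmetry of $f_0$ gives $w_{ab}=wp_a/(K-1)$. By the Cauchy–Schwarz inequality,
$$\sum_{a\ne b}p_a\Big(\frac{q_b}{q_a}-1\Big)=\sum_a\frac{p_a}{q_a}-K\ \ge\ \Big(\sum_a\sqrt{p_a}\Big)^2-K,$$
with equality exactly when $q\propto\sqrt p$. The left side vanishes at $q=p$. Finally,
$$\sum_{a\ne b}p_a\log\frac{p_b}{p_a}=\sum_b\log p_b+K\,\mathrm{Ent}(p)=-KJ(p).$$
Substituting $q=p$ and $q\propto\sqrt p$ in (2) gives the two formulas. ∎
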